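# Silent Nodes at Low Temperature: Resonances that Release a Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which fractions $\rho$ of active nodes the Marro–Torres–Cortes network abandons a memory when the inverse temperature $\beta$ is large. For the mean-field map with finitely many patterns, we prove the following. (*i*) For almost every $\rho$ and depression parameter $\Phi$, activity started near a memory stays in it for all large $\beta$. (*ii*) There are algebraic *resonances*, among them $\rho=(3-\sqrt5)/2$ and $\rho=0.4563\ldots$, each present on an interval of $\Phi$. For three or more patterns in which every combination of bits occurs, activity near the resonant orbit abandons the memory throughout a window whose edges we find to leading order. At the values just quoted, its width is of order $\ln\beta/\beta$. (*iii*) For unbiased patterns and $\Phi=-9/2$, there is an interval of $\rho$ in which all spurious memories are abandoned and all stored patterns are kept, with probability tending to one. (*iv*) For suitable $\Phi$ and a class of correlated patterns, almost every orbit in a trapping region switches among patterns forever, and the number of accessible patterns doubles repeatedly as $\rho$ increases.

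## I. Introduction and motivation

An associative memory relaxes to a stored pattern, and it needs some further mechanism if it is to move on to another. Marro, Torres and Cortes [1] obtained such motion by adding two features to a Hebbian network:

(*a*) *A common gain.* All connections are multiplied by a factor that decreases with the current degree of order and may become negative.

(*b*) *Silent nodes.* Only a fraction $\rho$ of the nodes is updated at each step.

Their simulations show itinerancy among patterns for some values of $\rho$. Closely correlated patterns are visited first, and more distant ones are added as $\rho$ grows. They remark that the effect of a small change of parameters is hard to predict. We ask whether the values of $\rho$ at which a memory is given up can be computed when the temperature is low.

The analytical results that we know for this model concern the fixed point and its first period doubling [1,3]. The hopping itself has been studied numerically, for parallel updating [2] and for partial updating [1,3,4]. In particular, Ref. [4] maps a roaming phase around $0.4\lesssim\rho\lesssim0.6$. Recent theories of sequential retrieval [5,6] use additional slow or adaptive variables, which this model lacks.

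Two older ideas enter below. Threshold units with leakage give piecewise contractions, which typically lock onto cycles [7,8,9]. Replacing the threshold by a steep sigmoid can produce chaos [10]. The mechanism studied here needs both (*a*) and (*b*). At special values of $\rho$, the nodes updated under a negative gain exactly cancel the order retained by the silent ones. The network then passes periodically through the disordered state, and a few thermal errors decide what it retrieves next.

## II. Definition of the model and its resonances

Let $M$ patterns be stored in $N\to\infty$ nodes. Each node carries a column of $M$ pattern bits. We group the nodes into classes $a$, with columns $\pm\xi_a\in\{\pm1\}^M$ and fractions $p_a>0$. By Eqs. (5) and (8) of [1], the overlap vector $\pi\in\mathbb R^M$ evolves under the odd map

$$
F(\pi)=\delta\pi+\rho\sum_a p_a\xi_a\tanh\big[\beta G(\pi)\,\xi_a\cdot\pi\big],\qquad G(\pi)=1-\gamma|\pi|^2, \tag{1}
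$$

where $\delta=1-\rho$ and $\gamma=1-\Phi>0$. All our results concern this map. The patterns have *full support* if all $2^{M-1}$ classes occur, as they do for independent random patterns with or without bias. They are *unbiased* if these classes have equal fractions.

A *memory* is a vector $v$ with all $\xi_a\cdot v\neq0$ and

$$
v=\sum_a p_a\eta_a,\qquad \eta_a=\operatorname{sgn}(\xi_a\cdot v)\,\xi_a .
$$

Memories are thus the strict zero-temperature fixed points of the ordinary Hopfield network. They may be stored patterns or spurious mixtures. Given $v$, put

$$
C=\{\pi:\eta_a\cdot\pi>0\ \text{for all }a\},\qquad H(\pi)=\min_a|\eta_a\cdot\pi|,\qquad h=H(v).
$$

We call $h$ the *margin* of the memory. An orbit *keeps* the memory if it stays in $\widehat C=C\cup(-C)$ forever, and *abandons* it otherwise. Oscillation between a pattern and its antipattern therefore counts as keeping it.

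At $\beta=\infty$, the map sends $mv$ to $\varphi(m)v$, where

$$
\varphi(m)=\delta m+\rho\,\tau(m),\qquad \tau(m)=\operatorname{sgn}[m(r^2-m^2)],\qquad r=\frac1{\sqrt\gamma\,|v|}.
$$

Let $K\subset\mathbb R\setminus\{0,\pm r\}$ be compact. For $m\in K$ and $\pi$ near $mv$, each $G(\pi)\,\eta_a\cdot\pi$ has sign $\tau(m)$ and is bounded away from zero. Hence there are $\varepsilon_K,c>0$ such that $|\pi-mv|\le\varepsilon_K$ implies

$$
\pi\in\widehat C,\qquad F(\pi)=\delta\pi+\rho\,\tau(m)v+O(e^{-c\beta}). \tag{2}
$$

The error bound is uniform in $\rho$ and also holds for first derivatives.

We call $\rho_0$ a *resonance* of length $n$ if, at $\rho=\rho_0$, the sequence $m_1=\varphi(0^+)=\rho_0$, $m_{t+1}=\varphi(m_t)$ reaches $m_n=0$ without meeting $0$ or $\pm r$ earlier. Fix the signs $\tau_0=1$ and $\tau_t=\tau(m_t)$. Then $\rho_0$ is a root of

$$
P(\rho)=\rho\sum_{t=0}^{n-1}\tau_t\,\delta^{\,n-1-t}.
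$$

The last step requires $r<|m_{n-1}|=\rho_0/(1-\rho_0)<1$. Consequently $r/(1+r)<\rho_0<1/2$, so that most nodes are silent at a resonance.

The simplest resonances consist of $k\ge2$ rises and one fall. In this case $m_t=1-\delta^t$ for $t\le k$, and

$$
P=2\delta-1-\delta^{k+1}=\rho\,(\delta+\delta^2+\dots+\delta^k-1).
$$

Let $\rho_k=1-\delta_k$ be its root in $(0,1)$. The number $1/\delta_k$ is the golden mean for $k=2$, and a multinacci number in general. This resonance is present exactly when $m_{k-1}<r<m_k$:

| $k$ | $\rho_k$ | range of $\gamma\lvert v\rvert^2$ (rounded) |
|---|---|---|
| 2 | $(3-\sqrt5)/2=0.38196\ldots$ | $(2.618,\ 6.854)$ |
| 3 | $0.45631\ldots$ | $(1.420,\ 2.015)$ |
| 4 | $0.48120\ldots$ | $(1.162,\ 1.351)$ |

The patterns and $\Phi$ decide which resonances are present, but do not move them. We write $D_k=-P'(\rho_k)=2-(k+1)\delta_k^k>0$ and $\ell=\ln\beta$.

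## III. Description of main results

We first show that a cold network typically keeps its memory.

**Theorem 1.** *Fix any patterns and any memory $v$. For almost every $(\rho,\Phi)\in(0,1)\times(-\infty,1)$ there is a ball about $v$ such that, for all large $\beta$, every orbit from this ball keeps the memory and converges to an attracting cycle.*

*Proof.* We use Theorem 1.1 of Nogueira, Pires and Rosales [9]. Take two Lipschitz contractions of a compact interval into its interior, and apply the first to the left of a cut point and the second from that point on. For almost every cut point, the $\omega$-limit set of each orbit is then a periodic orbit.

Apply this on $[-1,2]$ to $m\mapsto|\delta m+\rho|$ and $m\mapsto|\delta m-\rho|$, with cut point $r$. These maps describe $|\varphi^t(1)|$. Discard the countably many $r$ that are images of $1$, or fixed points, under finite compositions of them. The orbit of $1$ and its limit cycle then avoid $r$. For transcendental $\rho$ they also avoid $0$, since otherwise $\delta$ would be a root of an integer polynomial with constant term $\pm1$.

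By Fubini's theorem, for almost every $(\rho,\Phi)$ the orbit $\varphi^t(1)$ converges to a cycle and its closure $K$ avoids $0$ and $\pm r$. By (2) and induction, for large $\beta$,

$$
|\pi_0-v|\le\varepsilon_K/2\quad\Longrightarrow\quad|\pi_t-\varphi^t(1)v|\le\varepsilon_K/2\ \text{ for all }t .
$$

The memory is therefore kept. The orbit eventually enters the balls of radius $\varepsilon_K$ about the limit cycle. By (2), $F$ maps these cyclically into one another by contractions. ∎

Now fix $\Phi$ and a resonance $\rho_0$ of $v$. Let $\beta\to\infty$ and $\rho\to\rho_0$ in such a way that

$$
\theta_\beta\equiv\beta P(\rho)/\ell\ \longrightarrow\ \theta\in\mathbb R .
$$

Put $\Lambda=\delta^n$, with limit $\Lambda_0$, and define

$$
\lambda=\frac{\theta}{1-\Lambda_0}\quad(\theta\ge0),\qquad \lambda=\frac{|\theta|}{1+\Lambda_0}\quad(\theta<0).
$$

Let $B$ be a sufficiently small ball about the origin, independent of $\beta$. Let $S_\beta$ be the probability that the memory is kept when $\pi_0$ is uniform in $C\cap B$.

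**Theorem 2.**

(a) *If $2\lambda h>1$, then for large $\beta$ there is an attracting cycle in $\widehat C$, and $\liminf S_\beta>0$. If also $\theta>0$, then $S_\beta\to1$.*

(b) *Suppose that $M\ge3$ and the patterns have full support. If $2\lambda h<1$, then $S_\beta\to0$. With probability tending to one, the memory is abandoned within $\ell/|\ln\delta|$ steps.*

At $\rho_k$ one has $\Lambda_0=2\delta_k-1$. For $\rho=\rho_k+x\ln\beta/\beta$, the window $2\lambda h<1$ is therefore

$$
-\frac{\rho_k}{D_k\,h}<x<\frac{1-\rho_k}{D_k\,h}. \tag{3}
$$

At the golden resonance this reads $-1<\sqrt5\,h\,x<(1+\sqrt5)/2$. Among memories that share a resonance, those with the smallest margin are released first.

The threshold has a simple meaning. Once per cycle the overlap falls to about $\lambda v\,\ell/\beta$. At that moment a fraction of order $\beta^{-2\lambda h}$ of the nodes disobeys its field. These errors outweigh the signal at the next passage exactly when $2\lambda h<1$.

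*Proof.* **The return map.** Apply (2) with $K=\{m_1,\dots,m_{n-1}\}$. Choose $\varepsilon_0\le\varepsilon_K/2$ such that $G\ge1/2$ for $|\pi|\le\varepsilon_0$, and let $B$ have radius $\varepsilon_0/2$.

Suppose that $\pi\in C$, $|\pi|\le\varepsilon_0$, and $\beta H(\pi)$ is large. Then

$$
F(\pi)=\delta\pi+\rho v-\rho\sum_ap_a\eta_a\,[1-\tanh(\beta G\,\eta_a\cdot\pi)]
$$

lies within $\varepsilon_K/2$ of $m_1v$, and (2) governs the next $n-1$ steps. In the variable $z=\beta\pi/\ell$, the map $F^n$ becomes

$$
R(z)=\Lambda z+\theta_\beta v-\sum_a\kappa_a(z)\,\eta_a+O(e^{-c\beta}), \tag{4}
$$

$$
\kappa_a(z)=\rho\,\delta^{n-1}p_a\,\frac\beta\ell\,\big[1-\tanh(\ell G\,\eta_a\cdot z)\big].
$$

The error is again small in $C^1$. Since $e^{-2y}\le1-\tanh y\le2e^{-2y}$ for $y\ge0$, we have, for $z\in C$,

$$
\kappa_a=O(1/\beta)\ \text{ if }H(z)\ge2,\qquad \kappa_a=\beta^{\,1-2\eta_a\cdot z+o(1)}\ \text{ for bounded }z. \tag{5}
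$$

Oddness gives the corresponding formulas on $-C$.

**Comparison with the zero-temperature orbit.** Let $z_i=\beta\pi_{ni}/\ell$. Define $w_0=z_0$, and $w_{i+1}=\Lambda w_i\pm\theta_\beta v$ as long as $w_i\in\pm C$. Thus

$$
w_i=s_i\pi_0+c_iv,\qquad s_i=\Lambda^i\beta/\ell,
$$

with bounded $c_i$. Suppose $H(\pi_0)\ge\varepsilon$. There is a constant $\bar s(\varepsilon)$ such that $w_i\in C$ and $H(w_i)\ge3$ while $s_i\ge\bar s$. Afterwards $w_i$ is bounded.

Fix $0<\varepsilon'<1$. We claim that, for large $\beta$,

$$
w_i\in\widehat C,\ \ H(w_i)\ge\tfrac12+\varepsilon'\ \ (i<i_*)\quad\Longrightarrow\quad|z_i-w_i|\le\beta^{-\varepsilon'/2}\ \ (i\le i_*). \tag{6}
$$

Indeed, suppose the bound holds at some $i<i_*$. Then $z_i$ and $w_i$ lie in the same cone, $|\pi_{ni}|\le\varepsilon_0$, and (5) gives $\kappa_a\le\beta^{-\varepsilon'+o(1)}$. The next error is at most $\Lambda\beta^{-\varepsilon'/2}+\beta^{-\varepsilon'+o(1)}\le\beta^{-\varepsilon'/2}$. By (2), the orbit also stays in $\widehat C$ at all times before $ni_*$.

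**Part (a).** Let $\sigma=\operatorname{sgn}\theta$. The contraction $z\mapsto\sigma(\Lambda_0z+\theta v)$ fixes $\lambda v$. Choose a closed ball $D\subset C$ about $\lambda v$ on which $H>1/2$. On $D$, the $\kappa_a$ and their gradients tend to zero. Hence $\sigma R$ is a contraction of $D$ into itself. As $F$ is odd, this gives an attracting cycle, and all orbits from $D$ keep the memory.

While the $w_i$ remain in $C$, they are given by

$$
w_i=s_i\pi_0+\theta_\beta\,\frac{1-\Lambda^i}{1-\Lambda}\,v. \tag{7}
$$

If $\theta>0$, this holds for all $i$. Once $s_i<\bar s$ we have $\Lambda^i=o(1)$, so $H(w_i)\ge\lambda h-o(1)$. By (6), the orbit of any fixed $\pi_0\in C\cap B$ enters $D$ for large $\beta$, without leaving $\widehat C$. Therefore $S_\beta\to1$.

If $\theta<0$, fix a large constant $s$ and choose $I$ with $s\le s_I<s/\Lambda$. Consider the $\pi_0$ for which the right side of (7), at $i=I$, lies in the ball concentric with $D$ of half its radius. They form a ball in $C\cap B$, whose radius is bounded below and on which $H$ is bounded below. Going backwards, the relation $w_i=(w_{i+1}+|\theta_\beta|v)/\Lambda$ increases every $\eta_a\cdot w_i$. So (7) is valid up to $I$, and (6) gives $z_I\in D$. Hence $\liminf S_\beta>0$.

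**Part (b).** Take a class with $\eta_a\cdot v=h$, and put $y_i=|\eta_a\cdot w_i|$. Then $y_{i+1}=|\Lambda y_i+\theta_\beta h|$. This is a $\Lambda$-contraction whose fixed point tends to $\lambda h<1/2$.

Choose $s_*>0$ with $\lambda h+\sqrt M\varepsilon_0s_*<1/2$, and let $I$ be the first index with $s_I\le s_*$. If $w_I$ is defined, then $y_I<1/2$ for large $\beta$. There is thus a first index $i_*\le I$ at which $w_{i_*}\notin\widehat C$ or $H(w_{i_*})<1/2$.

Discard the initial points with $H(\pi_0)<\varepsilon$, which have probability $O(\varepsilon)$. Also discard those for which, at some $i\le i_*$ with $s_i<\bar s$, one of the numbers

$$
\eta_a\cdot w_i,\qquad \eta_a\cdot w_i\pm\tfrac12,\qquad(\eta_a-\eta_b)\cdot w_i\quad(a\ne b)
$$

has modulus less than $\varepsilon'$, where $a$ and $b$ now range over all classes. These indices satisfy $\Lambda s_*<s_i<\bar s$. Their number, and the number of possible values of $c_i$, are therefore bounded independently of $\beta$. Each condition confines $\pi_0$ to a slab of width $O(\varepsilon')$. Choosing first $\varepsilon$ and then $\varepsilon'$ makes the discarded probability arbitrarily small, uniformly for large $\beta$.

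For the remaining points (6) applies. If $w_{i_*}\notin\widehat C$, then $z_{i_*}\notin\widehat C$ and we are done. Otherwise we may assume $w_{i_*}\in C$. A single class $a$ has the smallest field $\eta_a\cdot w_{i_*}$. This field lies in $[\varepsilon',\frac12-\varepsilon']$, and all other fields exceed it by at least $\varepsilon'$. By (5), $\kappa_a\to\infty$ and $\kappa_b/\kappa_a\to0$ for $b\ne a$. Therefore

$$
z_{i_*+1}=-\kappa_a\,(\eta_a+o(1)). \tag{8}
$$

Some class $b$ satisfies $\eta_b\cdot\eta_a<0$. To see this, suppose the contrary and consider the $M$ vectors obtained by reversing one entry of $\eta_a$. By full support, each is $\pm\eta_b$ for some $b$. Its product with $\eta_a$ is $M-2>0$, so the sign must be $+$. The average of these vectors is $(1-2/M)\eta_a$, so one of them has a smaller field than class $a$. This is a contradiction.

By (8), $\eta_a\cdot z_{i_*+1}<0<\eta_b\cdot z_{i_*+1}$, and the orbit has left $\widehat C$. Finally, $n(I+1)=(\ell-\ln\ell+O(1))/|\ln\delta|$, which gives the time bound. ∎

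For unbiased patterns we can start the network near the memory itself. The dependence on the margin then separates stored patterns from spurious states.

**Corollary.** *Let $M\ge3$ patterns be unbiased, and let $\pi_0$ be uniform in a sufficiently small ball about the memory considered. The following hold with probability tending to one as $\beta\to\infty$.*

(a) *Let $\Phi=-1/2$ and $\rho=\rho_3+x\ln\beta/\beta$. A stored pattern is abandoned if $-0.336\le x\le0.400$, and kept if $x\le-0.337$.*

(b) *Let $\Phi=-9/2$ and*

$$
\rho=\frac{3-\sqrt5}{2}-\frac{x}{\sqrt5}\,\frac{\ln\beta}{\beta},\qquad 1<x<2 .
$$

*Every stored pattern or antipattern is kept, and every other memory is abandoned.*

*Proof.* Stored patterns have $|v|=h=1$. For any other memory, apart from the antipatterns, $\operatorname{sgn}(\xi\cdot v)$ depends on at least two bits $\mu,\nu$. If reversing bit $\mu$ can change this sign, then $h\le|v^\mu|$. With $\xi$ uniform on $\{\pm1\}^M$, the identity $v=\mathbb E[\xi\operatorname{sgn}(\xi\cdot v)]$ gives $|v^\mu|+|v^\nu|\le\mathbb E|\xi^\mu+\xi^\nu|=1$. Hence $h\le1/2$.

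The same identity gives $|v|^2=\mathbb E|\xi\cdot v|$. Szarek's inequality $\mathbb E|\xi\cdot v|\ge|v|/\sqrt2$ [11] and Cauchy–Schwarz then yield $1/2\le|v|^2\le1$.

Next we check that $\varphi^t(1)$ converges to the resonant orbit without meeting $0$ or $\pm r$.

In (a), $r=\sqrt{2/3}$ and $\varphi(1)=\delta_3^4$. For $0<m\le\delta_3^4$ we have $\varphi^2(m)<0.731<r<0.839<\varphi^3(m)$. Thus $\varphi^4(m)=\delta_3^4m$.

In (b), $r^2$ is rational and lies in $[2/11,4/11]$, so $0.426<r<0.604$. The orbit begins $1,\ \delta_2^3,\ \sqrt5\,\delta_2^3$. The last number has an irrational square and so differs from $r$. One or two further steps lead to $\pm\delta_2^6$. For $0<|m|\le\delta_2^6$ we have $|\varphi(m)|<0.417<r<0.618<|\varphi^2(m)|$. Thus $\varphi^3(m)=\delta_2^3m$.

By (2), a fixed iterate of $F$ therefore maps a small ball about $v$ into $\pm(C\cap B)$, without leaving $\widehat C$ on the way. This iterate converges in $C^1$ to a homothety, so the image of the uniform law has bounded density. Theorem 2 now applies. In (a), the window (3) is $-0.3362\ldots<x<0.4006\ldots$. In (b), $\theta>0$ and $2\lambda=x$. ∎

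Abandoning a memory once does not imply itinerancy. We now obtain switching for all time in a class of correlated patterns.

Divide the nodes into blocks with fractions $p_1<\dots<p_J<p_{J+1}$. Call the first $J$ blocks *features* and the last the *core*. Store the $M=2^J$ patterns obtained from a prototype by reversing any set of features. Up to the sign of a pattern, $J=1$ covers every pair of patterns whose overlap has modulus strictly between $0$ and $1$.

The columns $\xi_a$ of the blocks are orthogonal. Write $\pi=\sum_ap_au_a\xi_a$, where $u_a\in[-1,1]$ is the magnetization of block $a$ relative to the prototype. Then (1) becomes

$$
u_a\mapsto\delta u_a+\rho\tanh(\beta Mp_aG\,u_a),\qquad G=1-\gamma M\sum_bp_b^2u_b^2. \tag{9}
$$

The signs of the $u_a$ identify the stored pattern or antipattern being visited.

Fix $k\ge2$, let $m_t=1-\delta_k^t$, and assume

$$
\gamma M\Big[p_{J+1}^2m_{k-1}^2+m_k^2\sum_{a\le J}p_a^2\Big]<1<\gamma Mp_{J+1}^2m_k^2 . \tag{10}
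$$

Take $\rho=\rho_k-(2\rho_k\lambda/D_k)\,\ell/\beta$ with $\lambda>0$, so that $P=(1-\Lambda+o(1))\lambda\ell/\beta$. Suppose that, for some $1\le f\le J$,

$$
2\lambda Mp_f<1<2\lambda Mp_{f+1}G_f,\qquad G_f\equiv1-\gamma M\rho_k^2\sum_{a\le f}p_a^2 . \tag{11}
$$

We call the blocks $a\le f$ *free* and the others *locked*. A *round* consists of $k+1$ steps. A *run* of a block is a maximal sequence of consecutive rounds that it begins with the same sign. Put $L=\ell/|\ln\Lambda|$.

**Theorem 3.** *Assume (10) and (11), and fix $0<\omega<1$. There are $\lambda',\varepsilon>0$ such that, for all large $\beta$, the set*

$$
\mathcal T=\{\,|u_a|\le\rho\ \ (a\le f),\quad \lambda'\ell/\beta\le|u_a|\le\varepsilon\ \ (a>f)\,\}
$$

*has the following properties.*

(a) *One round maps $\mathcal T$ into itself, and locked blocks never change sign.*

(b) *On every orbit from $\mathcal T$ along which no $u_a$ vanishes, all runs of all free blocks are shorter than $L+2$. The excluded initial points have measure zero.*

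(c) *Any choice of infinite sign sequences for the free blocks, with all runs of length at most $\omega L$, is realized by an orbit from $\mathcal T$. The initial values of the locked blocks may be prescribed.*

Thus exactly $2^f$ patterns are accessible for given signs of the locked blocks, and each free feature switches forever. Parts (b) and (c) determine the possible programmes of visits up to a factor $1+o(1)$ in the longest residence time.

*Proof.* **The sign of the gain.** Start a round in $\mathcal T$, with $\varepsilon<\rho$ small. For $t\le k-1$, Eq. (9) gives $|u_a(t)|\le1-\delta^k$ for the features and $|u_{J+1}(t)|\le1-\delta^{k-1}+\varepsilon$ for the core. By the left inequality in (10), $G$ is bounded below by a positive constant during these steps. In particular, no sign changes before the last step of the round.

Since $\beta|u_{J+1}(0)|\to\infty$, the core reaches $|u_{J+1}(k)|\ge m_k-o(1)$. By the right inequality in (10), $G(k)$ is negative and bounded away from zero.

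**One round for one block.** By symmetry take $u=u_a(0)>0$, and write $u'=u_a(k+1)$. The last step applies

$$
\psi(y)=\delta y-\rho\tanh(by),
$$

with $b$ of order $\beta$. This function is convex on $[0,1]$ and vanishes at $0$. Also $\psi\ge-\rho$ there, and $\psi(1)=\delta-\rho+o(1)<\rho$ because $\rho_k>1/3$. Hence $|u'|\le\rho$.

If $u\le1/\beta$, then $u_a(1)\le\rho\tanh M+o(1)$. Since $m_k=\rho_k/\delta_k$, it follows that $0<u_a(k)\le\bar u$ for a constant $\bar u<\rho_k/\delta_k$. As $\psi(\bar u)<0$ for large $\beta$, convexity gives

$$
0<u\le1/\beta\quad\Longrightarrow\quad u'<0. \tag{12}
$$

If $u\ge1/\beta$, then $u_a(1),\dots,u_a(k)$ are bounded away from zero. All later hyperbolic tangents saturate, and

$$
u'=\Lambda u+P-\rho\delta^k\big[1-\tanh(\beta Mp_aG(0)\,u)\big]+O(e^{-c\beta}). \tag{13}
$$

Here $G(0)$ is the gain at the start of the round. These estimates are uniform in the state of the other blocks.

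**Part (a).** On $\mathcal T$ we have $G(0)\ge G_f-\gamma M\varepsilon^2-o(1)$. By (11), we can choose $\lambda'<\lambda$ and $\varepsilon$ so that $2\lambda'Mp_{f+1}(G_f-\gamma M\varepsilon^2)>1$. For a locked block, (13) then reads $u'=\Lambda u+P+o(1/\beta)$. This maps $[\lambda'\ell/\beta,\varepsilon]$ into itself. Together with $|u'|\le\rho$ for free blocks, it proves (a).

**Part (b).** Choose $\lambda''>\lambda$ with $2\lambda''Mp_f<1$. For a free block with $1/\beta\le u\le\lambda''\ell/\beta$, Eq. (13) and $G(0)\le1$ give

$$
u'\le O(\ell/\beta)-\rho\delta^k\beta^{-2\lambda''Mp_f}<0 .
$$

With (12), this shows that the sign changes whenever $0<u\le\lambda''\ell/\beta$.

After $i$ rounds without a change of sign, (13) gives $u\le\Lambda^i+(\lambda+o(1))\ell/\beta$. For $i=\lceil L\rceil$ this is less than $\lambda''\ell/\beta$. So runs have length at most $\lceil L\rceil+1$.

Each $u_a(t)$ is a real-analytic function of the initial point, with nonzero linear part at the origin. Its zero set therefore has measure zero.

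**Part (c).** We use a chain of covering relations, in the manner of [12]. By (13) and $P>0$, there is a constant $0<\varepsilon_1<\rho_k$ such that, for a free block and large $\beta$,

$$
u=1/\beta\ \Rightarrow\ u'\le-\varepsilon_1,\qquad u\ge\varepsilon_1\beta^{-\omega}\ \Rightarrow\ u'\ge\Lambda u. \tag{14}
$$

Let $\sigma_{a,i}$ be the sign prescribed for block $a$ in round $i$. Let $d_{a,i}$ count the earlier rounds of the same run, so that $\Lambda^{d_{a,i}+1}\ge\beta^{-\omega}$. Fix a horizon $T$ and introduce unknowns

$$
U_{a,i}\in[\,1/\beta,\ \varepsilon_1\Lambda^{d_{a,i}}\,]\qquad(a\le f,\ 0\le i<T),
$$

with $U_{a,T}=1/\beta$.

Define points $X_i$ as follows. Their free coordinates are $\sigma_{a,i}U_{a,i}$. The locked coordinates of $X_0$ are the prescribed ones, and those of $X_{i+1}$ are taken from the image $X_i'$ of $X_i$ under one round. By (a), every $X_i$ lies in $\mathcal T$, and it depends continuously on the unknowns. Put

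$$
\Psi_{a,i}=\sigma_{a,i}\big[(X_i')_a-\sigma_{a,i+1}U_{a,i+1}\big].
$$

When $U_{a,i}$ is at its lower endpoint, (14) gives $\Psi_{a,i}\le-\varepsilon_1+U_{a,i+1}\le0$. At the upper endpoint, it gives $\sigma_{a,i}(X_i')_a\ge\varepsilon_1\Lambda^{d_{a,i}+1}$. Then $\Psi_{a,i}\ge0$, whether or not the prescribed sign changes.

The Poincaré–Miranda theorem [13] states that a continuous map on a box, with these signs on opposite faces, has a zero. At a zero the $X_i$ form an orbit. Compactness of $\mathcal T$ lets $T\to\infty$. ∎

The orbits just constructed satisfy $|u_a|\ge1/\beta$ at the start of each round, so distinct programmes are separated. The topological entropy per step is therefore at least $(f-o(1))\ln2/(k+1)$.

The hypotheses are easy to meet:

1. For two patterns with overlap $1/2$ and $\Phi=-1/2$, condition (10) with $k=3$ reads $0.969\ldots<1<1.188\ldots$. Condition (11) holds for $\rho=\rho_3-x\ln\beta/\beta$ with $0.24\le x\le0.67$.

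2. For any $J$, fix $\gamma Mp_{J+1}^2\in(m_k^{-2},m_{k-1}^{-2})$ and shrink the distinct fractions $p_1,\dots,p_J$ in proportion. Then (10) holds and every $G_f$ approaches $1$, so (11) defines a nonempty interval for each $f$. As $\rho$ increases through these intervals, the number of accessible patterns takes the values $2,4,\dots,2^J$. The smallest features are freed first.

## IV. Discussion

At low temperature, abandoning a memory is not a matter of $\rho$ exceeding a threshold. For almost all parameters the memory is eventually kept as the network is cooled. Release persists in shrinking windows around algebraic values of $\rho$, and the margin of the memory fixes their edges. For the feature families, this proves a version of the observation in [1] that increasing $\rho$ brings in more, and less correlated, patterns.

The resonances fall where itinerancy has been reported. The third pattern used in Fig. 4 of [1] has $|v|^2=1.52$. At $\Phi=-1/2$ it has a resonance with signs $+++-++-$ at $\rho\simeq0.399$, and the runs in that figure have $0.384\le\rho\le0.40$. For unbiased patterns at the same $\Phi$, the value $\rho_3\simeq0.456$ lies in the roaming region of [4]. These comparisons are only indicative. The simulations have finite $N$ and moderate $\beta$, and the region found in [4] is wider than the leading-order window (3).

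Several questions remain open. The exceptional set in Theorem 1 also contains parameters at which the zero-temperature orbit meets or accumulates at $|m|=r$, where the gain vanishes. We have not analysed these, and do not claim that resonances are the only route to switching. Theorem 2 does not determine where an orbit goes after release, and switching for all time is proved only under the hypotheses of Theorem 3. Finally, we have taken $N\to\infty$ before $\beta\to\infty$. Residence times in Theorem 3 are then at most of order $\ln\beta$, and we have not explained the power laws reported in [1,4].
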